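\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label={\rm(\roman*)}}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathsf E}
\newcommand{\EC}{\mathcal E}
\newcommand{\XC}{\mathcal X}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dom}{dom}

\title{No Regularizer Is Minimax Optimal\\ for Least Squares Learning in $\ell^r$, $r>2$}
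\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares learning over an infinite dictionary when the input distribution is unknown. We prove that, if the coefficients of the regression function lie in the unit ball of $\ell^r$ with $r>2$ and the feature vectors lie in the dual ball, then no regularizer yields a minimax optimal estimator. The regularizer may be nonconvex, nonseparable, and dependent on the sample size $n$, and an oracle may tune its weight within any compact range. The worst-case excess risk is still at least of order $n^{-1/r}$, and this bound is sharp. By contrast, the minimax risk is of order $n^{-2/(r+2)}$, and we attain it with an explicit algorithm which returns a linear predictor. In a general feature Banach space of nontrivial type, both exponents are determined by the type index, and they agree only when this index is $2$.
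\end{abstract}

\section{Introduction}

Regularization is the standard way to bring prior knowledge into a learning problem. Given a sample $(x_i,y_i)_{1\leq i\leq n}$ from an unknown distribution and a dictionary $(\phi_k)_{k\in\NN}$, one considers predictors $f_u=\sum_k\mu_k\phi_k$, where $u=(\mu_k)_{k\in\NN}$, and computes an approximate minimizer of
\begin{equation}\label{e:problem}
u\mapsto\frac1n\sum_{i=1}^n|f_u(x_i)-y_i|^2+\lambda G(u).
\end{equation}
The function $G$ is chosen before the data are seen, and only $\lambda$ is tuned. Combettes, Salzo, and Villa \cite{CSV1} sought regularizers which express a wide range of priors and lead to computable, consistent estimators. Their model combines hard constraints, thresholding terms, and a power $\norm{\cdot}_r^r$ with $1<r\leq2$. In \cite{CSV2}, they established consistency for features in Banach spaces; see also \cite{ZXZ}.

This program raises a basic question. Given a convex prior on the coefficients, does some choice of $G$ make \eqref{e:problem} as accurate as the best learning method, uniformly over the input distributions? For online learning with convex Lipschitz losses, a suitable convex regularizer is nearly optimal in every Banach geometry \cite{SST}. We show that, for regression, the answer is negative, even when the prior is the unit ball of $\ell^r$. Our contributions are these.
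\begin{itemize}
\item For $r>2$, every regularizer has a worst-case excess risk at least of order $n^{-1/r}$ on well-specified problems with bounded outputs. Least squares on the unit ball already achieves this rate, so no design of $G$ improves it.
\item We give an algorithm with the minimax rate $n^{-2/(r+2)}$. To reach an excess risk $\delta$, regularization thus needs about $\delta^{-r}$ observations, whereas about $\delta^{-1-r/2}$ suffice. A polynomial gap persists under Gaussian noise.
\item We determine the best exponent of regularized least squares in every infinite-dimensional separable feature space of nontrivial type. It is the minimax exponent if and only if the type index is $2$.
\end{itemize}

Least squares over a prescribed class has long been known to be suboptimal in some cases \cite{BM,Cha,PN,VZ}, and the loss has been traced to its bias \cite{KPR}. Such results concern particular estimators and leave open the use of another penalty or of a sieve. Lower bounds for whole families of penalties are known for separable penalties in sparse regression \cite{ZWJ}, and for convex penalties in proportional asymptotics \cite{CM,TYR}. In multiclass classification, regularization can fail because all proper learners do \cite{ADDST,DS}. In our result the penalty is arbitrary, the class is convex, and a proper learner is optimal. The closest work on rates is \cite{RST}. It shows that, under entropy growth $\epsilon^{-r}$ with $r>2$, the rate $n^{-2/(r+2)}$ is attainable in well-specified models, while $n^{-1/r}$ cannot in general be improved in misspecified ones. In these terms, we prove that no regularizer profits from the model being well specified.

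Section~\ref{sec:main} states the results. The lower bound is proved in Section~\ref{sec:stat}. Section~\ref{sec:algo} analyzes the algorithm and completes the computation of the rates. Appendix~\ref{app} proves a known stabilization principle in the form needed here.

\medskip\noindent
{\bfseries Notation.} We write $\ell^q_m$ for $\RR^m$ with the norm $\norm{\cdot}_q$, $B^q_m$ for its closed unit ball, and $(e_k)$ for its canonical basis. The closed unit balls of a real Banach space $\EC$ and of its dual $\EC^*$ are $B$ and $B^*$. The set of points at which a function $h$ is within $\varepsilon$ of its infimum is $\Argmin^\varepsilon h$. The space $\EC$ has type $s\in[1,2]$ if, for some constant $C$, $\EE\norm{\sum_i\sigma_ix_i}\leq C(\sum_i\norm{x_i}^s)^{1/s}$ for all finite families $(x_i)$, where the $\sigma_i$ are independent uniform signs. The supremum of such $s$ is the \emph{type index} of $\EC$. For $1\leq q<+\infty$, the type index of $\ell^q$ is $\min\{q,2\}$ and it is attained. The Chernoff, Efron--Stein, symmetrization, and contraction inequalities can be found in \cite{BLM}.

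\section{Problem setting and main results}\label{sec:main}

We identify each input with its feature vector.

\begin{assumption}\label{ass}
$\EC$ is an infinite-dimensional separable real Banach space with type index $q\in\left]1,2\right]$, and $r=q/(q-1)$. The input set is $\XC=B$ and, for $u\in\EC^*$, $f_u=\pair{\cdot}{u}$. The pairs $(X_i,Y_i)_{1\leq i\leq n}$ are independent copies of a pair $(X,Y)$ with law $P$ on $\XC\times\RR$ and first marginal $P_\XC$. The regression function is
\begin{equation}
f^\dag=\EE(Y\mid X=\cdot\,)=f_{u^\dag},\quad\text{where}\quad u^\dag\in B^*.
\end{equation}
The set of such laws with $|Y|\leq1$ is $\mathcal P$. The \emph{excess risk} of $f$ is $\norm{f-f^\dag}_{L^2}^2$, where $L^2=L^2(P_\XC)$, and
\begin{equation}
\widehat F_n\colon\EC^*\to\RR\colon u\mapsto\frac1n\sum_{i=1}^n|f_u(X_i)-Y_i|^2.
\end{equation}
A \emph{regularizer} is any function $G\colon\EC^*\to\left]-\infty,+\infty\right]$ which is bounded below and not identically $+\infty$. For a nonempty compact set $\Lambda\subset\left]0,+\infty\right[$, we define
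\begin{equation}\label{e:S}
\mathcal S_n(G,\Lambda)=\bigcup_{\lambda\in\Lambda}\Argmin^{1/n^2}\big(\widehat F_n+\lambda G\big).
\end{equation}
\end{assumption}

\begin{remark}\
\begin{enumerate}
\item The main example is $\EC=\ell^q$ and $\EC^*=\ell^r$, with the coordinate functions as dictionary. Every dictionary such that $\sup_x\sum_k|\phi_k(x)|^q\leq1$ factors through this one.
\item Both $G$ and $\Lambda$ may depend on $n$; for instance, $\Lambda=[e^{-n},e^n]$ is allowed. The definition covers the composite regularizers of \cite{CSV1}, nonconvex penalties, deterministic sieves, and complexity penalties on unions of models. It does not cover functions $G$ built from the inputs or from their law.
\end{enumerate}
\end{remark}

The principal result exhibits one distribution on which all the points of $\mathcal S_n(G,\Lambda)$ are inaccurate at once. It therefore applies to every rule for selecting $\lambda$ and a minimizer, even one which knows $P$.

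\begin{theorem}\label{t:main}
Under Assumption~\ref{ass}, suppose that $r>2$, and consider either of the following cases.
\begin{enumerate}
\item\label{c:i} $\xi$ equals $1/2$ with probability $1/3$ and $-1/4$ with probability $2/3$, and $\beta_n=c\,n^{-1/r}$, where $c>0$ is a suitable constant depending only on $r$.
\item\label{c:ii} $\xi$ is standard Gaussian and $\beta_n=n^{-\alpha}$, where $\alpha>\alpha_r=\dfrac{4(r-1)}{r(3r-2)}$.
\end{enumerate}
There is a sequence $\delta_n\to0$ with the following property. For every $n$, every regularizer $G$, and every $\Lambda$, there exist a finitely supported law $P_\XC$ and $u^\dag\in B^*$ such that, if $Y=f_{u^\dag}(X)+\xi$ with $\xi$ independent of $X$, then
\begin{equation}\label{e:main}
\big(\forall u\in\mathcal S_n(G,\Lambda)\big)\quad\norm{f_u-f^\dag}_{L^2}^2\geq\beta_n
\end{equation}
on an event of probability at least $1-\delta_n$. In case \ref{c:i}, $P\in\mathcal P$.
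\end{theorem}

To compare regularization with other methods, set
\begin{equation}
\mathfrak M_n=\inf_{\widehat f}\sup_{P\in\mathcal P}\EE\norm{\widehat f-f^\dag}_{L^2}^2
\quad\text{and}\quad
\mathfrak R_n=\inf_{G,\Lambda,\widehat u}\;\sup_{P\in\mathcal P}\EE\norm{f_{\widehat u}-f^\dag}_{L^2}^2.
\end{equation}
Here $\widehat f$ ranges over all estimators, and $\widehat u$ over the weak$^*$ measurable functions of the sample with values in $\mathcal S_n(G,\Lambda)$.

\begin{theorem}\label{t:rates}
Under Assumption~\ref{ass}, we have the following as $n\to+\infty$.
\begin{enumerate}
\item\label{t:ri} $\mathfrak R_n=n^{-1/r+o(1)}$. If $\EC$ has type $q$, then $\mathfrak R_n\asymp n^{-1/r}$.
\item\label{t:rii} $\mathfrak M_n=n^{-2/(r+2)+o(1)}$. If $\EC=\ell^q$ or $\EC$ has type $2$, then $\mathfrak M_n\asymp n^{-2/(r+2)}$.
\end{enumerate}
In particular, regularized least squares attains the minimax exponent if and only if $q=2$.
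\end{theorem}

\begin{remark}\
\begin{enumerate}
\item The substance of Theorem~\ref{t:rates} is the lower bound in \ref{t:ri}. The upper bound in \ref{t:ri} is classical, and the exponent in \ref{t:rii} follows from \cite{Gur,MV,RST}.
\item For coefficients in the unit ball of $\ell^p$, $1<p<+\infty$, and features in the dual ball, $\mathfrak R_n\asymp\mathfrak M_n$ holds exactly when $p\leq2$. This is the range of exponents used in \cite{CSV1}.
\item We have $\dfrac{2}{r+2}-\alpha_r=\dfrac{2(r-2)^2}{r(r+2)(3r-2)}>0$. By Theorem~\ref{t:algo} below, the gap is therefore polynomial in $\ell^r$ for Gaussian noise too. We do not claim that $\alpha_r$ is sharp.
\item The distribution in Theorem~\ref{t:main} depends on $n$. There is thus no conflict with consistency under a fixed distribution.
\end{enumerate}
\end{remark}

We now turn to computation. The following method smooths the outputs with a linear filter, and then solves a constrained least squares problem by conditional gradient steps \cite{Jag}. From now on,
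\begin{equation}
\varphi\colon t\mapsto\sign(t)|t|^{q-1},\quad\text{so that}\quad\varphi^{-1}\colon t\mapsto\sign(t)|t|^{r-1}.
\end{equation}

\begin{algorithm}\label{algo}
Let $\EC=\ell^q$ with $1<q<2$, write $X_i=(X_{i,k})_{k\in\NN}$, and set $\epsilon=n^{-1/(r+2)}$. Compute
\begin{equation}
\mathsf K=\Big[\sum_{k\in\NN}\sign(X_{i,k}X_{j,k})\min\{|X_{i,k}|,|X_{j,k}|\}^q\Big]_{1\leq i,j\leq n},
\qquad
\widetilde Y=\mathsf K(\mathsf K+\epsilon^{-2}\mathrm{Id})^{-1}(Y_i)_{1\leq i\leq n}.
\end{equation}
Set $u_0=0$ and iterate
\begin{equation}
\begin{array}{l}
\text{for}\;m=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
z_m=\sum_{i=1}^n\big(\widetilde Y_i-f_{u_m}(X_i)\big)X_i\\[1mm]
v_m=\big(\varphi(z_{m,k}/\norm{z_m}_q)\big)_{k\in\NN}\qquad(v_m=0\text{ if }z_m=0)\\[1mm]
u_{m+1}=u_m+\dfrac{2}{m+2}(v_m-u_m).
\end{array}\right.
\end{array}
\end{equation}
\end{algorithm}

\begin{theorem}\label{t:algo}
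Under Assumption~\ref{ass}, suppose that $\EC=\ell^q$ with $q<2$ and that $\operatorname{Var}(Y\mid X)\leq1$. There is an absolute constant $C$ such that, for every $m\geq16\,n^{2/(r+2)}$, Algorithm~\ref{algo} yields $\norm{u_m}_r\leq1$ and
\begin{equation}
\EE\norm{f_{u_m}-f^\dag}_{L^2}^2\leq\frac{Cr}{r-2}\,n^{-2/(r+2)}.
\end{equation}
\end{theorem}

\section{Statistical analysis}\label{sec:stat}

In this section we prove Theorem~\ref{t:main}, so $1<q<2<r$. We first construct a finite-dimensional problem on which least squares over an $\ell^r$ ball fails for every radius. We then place this problem in $\EC$ in such a way that a given regularizer either overfits or behaves like a constraint on the norm.

\begin{definition}\label{d:test}
A \emph{test problem} consists of an integer $m$, a measure $Q$ of mass at most $1/2$ carried by at most $2n$ nonzero points of $B^q_m$, and $v^\dag\in\RR^m$ such that
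\begin{equation}
\norm{v^\dag}_r\leq1/2\quad\text{and}\quad\sum_aQ(a)\pair{a}{v^\dag}^2\leq n^{-1/r}.
\end{equation}
Let $a_1,\ldots,a_n$ be independent, equal to each atom $a$ with probability $Q(a)$ and to $0$ otherwise. Let $Y_i=\pair{a_i}{v^\dag}+\xi_i$, where the $\xi_i$ are copies of $\xi$, independent of each other and of the $a_i$. For an atom $a$, let $N(a)$ be the number of indices $i$ with $a_i=a$, and let $S(a)$ be the sum of the corresponding $Y_i$. Set
\begin{equation}
J(v)=\frac1n\sum_{a_i\neq0}|\pair{a_i}{v}-Y_i|^2
\quad\text{and}\quad
\Delta(v)=\sum_{N(a)>0}Q(a)\pair{a}{v-v^\dag}^2.
\end{equation}
The \emph{path} $\Pi$ is the set of points which minimize $J$ over $\rho B^r_m$ for some $\rho\geq0$.
\end{definition}

\begin{proposition}\label{p:path}
In both cases of Theorem~\ref{t:main}, there is for every large $n$ a test problem such that $\inf\Delta(\Pi)\geq4\beta_n$ with probability tending to $1$.
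\end{proposition}

\begin{proof}
If $v\in\Pi\smallsetminus\{0\}$, the Lagrange multiplier rule provides $\nu\geq0$ such that
\begin{equation}\label{e:kkt}
\sum_a\big(S(a)-N(a)\pair{a}{v}\big)a=\nu\big(\varphi^{-1}(v_k)\big)_k.
\end{equation}
We abbreviate $N(e_k)$ and $S(e_k)$ to $N_k$ and $S_k$. Likewise, $N_*$ and $S_*$ refer to the atom $a_*$ defined below.

\ref{c:i}: The idea is that $\varphi$ turns centered noise into noise with nonzero mean, and that one dense input detects this mean. Let $m=n+1$, index the coordinates from $0$ to $n$, and set
\begin{equation}
\pi=n^{-1/r},\quad a_*=n^{-1/q}\sum_{k=1}^ne_k,\quad Q(e_0)=Q(a_*)=\pi,\quad Q(e_k)=\frac\theta n\;\;(k\geq1),\quad v^\dag=\frac{e_0}2.
\end{equation}
The law of $N_1$ tends to the Poisson law of mean $\theta$, we have $\EE N_1^2\leq\theta+\theta^2$, and $|\varphi(S_1)|\leq N_1$. Hence $\EE\varphi(S_1)$ has a limit $\gamma$, and $\gamma=\theta\,\EE\varphi(\xi)+O(\theta^2)$ as $\theta\to0$. Since
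\begin{equation}
\EE\varphi(\xi)=\frac{4^{1-q}}{3}\big(2^{q-1}-2\big)\neq0,
\end{equation}
we can fix $\theta\in\left]0,1/4\right]$ such that $\gamma\neq0$. This defines a test problem for large $n$. Fix also $\delta\in\left]0,1/4\right]$ such that $3(4\delta)^{q-1}<|\gamma|/2$.

We shall use the inequality
\begin{equation}\label{e:holder}
|\varphi(s)-\varphi(t)|\leq2|s-t|^{q-1}.
\end{equation}
It shows that changing one observation changes $\sum_{k=1}^n\varphi(S_k)$ by at most $4$. By the Efron--Stein inequality, this sum has variance $O(n)$. Since $n\pi=n^{1/q}\to+\infty$, the inequalities of Chebyshev and Markov give, with probability tending to $1$,
\begin{equation}\label{e:ev1}
\Big|\frac1n\sum_{k=1}^n\varphi(S_k)\Big|\geq\frac{|\gamma|}2,\qquad\sum_{k=1}^nN_k^2\leq n\log n,
\end{equation}
and
\begin{equation}\label{e:ev2}
\max\big\{|N_0-n^{1/q}|,\,|N_*-n^{1/q}|,\,|S_0-n^{1/q}/2|,\,|S_*|\big\}\leq\delta n^{1/q}.
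\end{equation}
On this event, suppose that $v\in\Pi$ satisfies $\Delta(v)<\delta^2\pi$. Then $|v_0-1/2|\leq\delta$ and $|\pair{a_*}{v}|\leq\delta$. Moreover, by Cauchy--Schwarz, for large $n$,
\begin{equation}\label{e:small}
\frac1n\sum_{k=1}^nN_k|v_k|\leq\Big(\frac{\delta^2\pi\log n}{\theta}\Big)^{1/2}\leq\delta.
\end{equation}
Coordinate $0$ of \eqref{e:kkt} reads $\nu v_0^{r-1}=S_0-N_0v_0\leq3\delta n^{1/q}$. As $v_0\geq1/4$, we obtain
\begin{equation}\label{e:nu}
\nu^{q-1}\leq4(3\delta)^{q-1}n^{1/r}.
\end{equation}
Set $w=n^{-1/q}(S_*-N_*\pair{a_*}{v})$, so that $|w|\leq3\delta$. The other coordinates of \eqref{e:kkt} read $\nu^{q-1}v_k=\varphi(S_k-N_kv_k+w)$. Averaging them yields
\begin{equation}
\nu^{q-1}n^{-1/r}\pair{a_*}{v}=\frac1n\sum_{k=1}^n\varphi(S_k-N_kv_k+w).
\end{equation}
By \eqref{e:nu}, the left side has modulus at most $(3\delta)^{q-1}$. By \eqref{e:holder}, \eqref{e:ev1}, \eqref{e:small}, and Jensen's inequality, the right side has modulus at least $|\gamma|/2-2(4\delta)^{q-1}$. This contradicts the choice of $\delta$. The claim thus holds with $c=\delta^2/4$.

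\ref{c:ii}: Note that $1/r<\alpha_r<4/(3r)$. It suffices to prove that $\inf\Delta(\Pi)\geq n^{-\alpha}/36$ for every $\alpha\in\left]\alpha_r,4/(3r)\right[$, since the constant can be absorbed by decreasing $\alpha$. Set
\begin{equation}
\pi=n^{-\alpha},\quad b=\lfloor n/\log^2n\rfloor,\quad d=\lceil n\pi\rceil,\quad m=b+d,\quad\omega=2n\pi b^{-1/q},
\end{equation}
and
\begin{equation}
a_*=b^{-1/q}\sum_{k=1}^be_k,\quad v^\dag=\frac{b^{-1/r}}2\sum_{k=1}^be_k,\quad Q(a_*)=\pi,\quad
Q(e_k)=\begin{cases}1/(8b)&\text{if }k\leq b\\1/(8d)&\text{if }k>b.\end{cases}
\end{equation}
This is a test problem for large $n$. In the rest of the proof, $\lesssim$ hides constants and powers of $\log n$. Thus $n^{1/r-\alpha}\leq\omega\lesssim n^{1/r-\alpha}$. Let $W_k$ and $W_*$ be the sums of the noise variables observed at $e_k$ and $a_*$. Given the inputs, they are independent centered Gaussian variables with variances $N_k$ and $N_*$. With probability tending to $1$:
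\begin{enumerate}[label=(\alph*)]
\item each count $N(a)$ is between half and twice its mean;
\item $|W_*|\leq n\pi$ and $\max_{k\leq b}|W_k|\leq\log^2n$;
\item at least $d/4$ indices $k>b$ satisfy $|W_k|\geq\sqrt{N_k}$;
\item $b^{-1}\sum_{k\leq b}\varphi(W_k+2\omega)\leq7\omega$.
\end{enumerate}
Indeed, (a) follows from the Chernoff bound, since all the means are at least $(\log^2n)/8$. Properties (b) and (c) follow from Gaussian tail bounds and the law of large numbers. For (d), condition on inputs which satisfy (a). The density of $W_k$ is at most $1$, $\int_{-1}^1\varphi'=2$, and $\varphi'\leq1$ outside $[-1,1]$. Hence $\EE\varphi'(W_k+t)\leq3$ for all $t$. As $\EE\varphi(W_k)=0$, we get $\EE\varphi(W_k+2\omega)\leq6\omega$. The variance of the average in (d) is $\lesssim1/n$, which is $o(\omega^2)$.

On this event, suppose that $v\in\Pi$ satisfies $\Delta(v)<\pi/36$. Then $|\pair{a_*}{v}-1/2|\leq1/6$. Furthermore, one of the indices $k$ in (c) satisfies $v_k^2\leq8\pi/9$. For this index, $1/(32\pi)\leq N_k\leq1/(4\pi)$, so $N_k|v_k|\leq\sqrt{N_k}/2$. Hence \eqref{e:kkt} gives $\nu|v_k|^{r-1}=|W_k-N_kv_k|\geq\sqrt{N_k}/2$. It follows that $\nu\gtrsim\pi^{-r/2}$, that is,
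\begin{equation}\label{e:nu2}
\nu^{1-q}\lesssim\pi^{q/2}.
\end{equation}
Set $w=b^{-1/q}(W_*-N_*\pair{a_*}{v-v^\dag})$, so that $|w|\leq\omega$. For $k\leq b$, \eqref{e:kkt} reads
\begin{equation}
N_kv_k+\nu\varphi^{-1}(v_k)=W_k+N_kv_k^\dag+w.
\end{equation}
The two terms on the left have the same sign, so $|v_k|\lesssim\nu^{1-q}\lesssim\pi^{q/2}$. Thus $N_k|v_k-v_k^\dag|\lesssim n^{-1/(2r)}$. Since $\omega\geq n^{-1/(3r)}$, this quantity is at most $\omega$ for large $n$. We deduce that $v_k\leq\nu^{1-q}\varphi(W_k+2\omega)$. Averaging and using (d) and \eqref{e:nu2}, we find
\begin{equation}
\frac13\leq\pair{a_*}{v}\leq7\,b^{1/r}\nu^{1-q}\omega\lesssim n^{2/r-\alpha(1+q/2)}.
\end{equation}
Since $\alpha_r(1+q/2)=2/r$, the exponent is negative. This is impossible for large $n$.
\end{proof}

The next lemma says that a set of predictors which cannot fit arbitrary signs is bounded, up to finitely many directions. We call $K\subset\EC^*$ \emph{rich} if there are $x_1,\ldots,x_n\in n^{-1}B$ such that
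\begin{equation}\label{e:rich}
\big(\forall\sigma\in\{-1,1\}^n\big)(\exists\,u_\sigma\in K)(\forall k\leq n)\quad\pair{x_k}{u_\sigma}=\sigma_k.
\end{equation}

\begin{lemma}\label{l:rich}
Set $M=2n4^n$. If $K\subset\EC^*$ is not rich, then $K\subset V+MB^*$ for some finite-dimensional subspace $V$ of $\EC^*$.
\end{lemma}

\begin{proof}
Set $\vol(u_1,\ldots,u_j)=\sup_{z_1,\ldots,z_j\in B}|\det[\pair{z_i}{u_l}]|$, with the value $1$ if $j=0$. Let $K_0\subset K$ be finite. Among the families in $K_0$ of length $j\leq2^n$, choose one which maximizes $M^{-j}\vol(u_1,\ldots,u_j)$. Its volume $D$ is positive.

Suppose that $j=2^n$, and take $z_1,\ldots,z_j\in B$ whose determinant has modulus at least $D/2$. By maximality, all the cofactors have modulus at most $D/M$, so the entries of the inverse matrix are bounded by $2/M$. Hence any prescribed signs are the values of $u_1,\ldots,u_j$ at some point of norm at most $2j^2/M=1/n$. Indexing the $u_l$ by $\{-1,1\}^n$, we obtain \eqref{e:rich}, which is excluded.

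Thus $j<2^n$. Let $u\in K_0$, and let $x\in B$ be annihilated by $u_1,\ldots,u_j$. Then $|\pair{x}{u}|D\leq\vol(u_1,\ldots,u_j,u)\leq MD$. By the Hahn--Banach theorem, $u$ is within $M$ of the span of $u_1,\ldots,u_j$. Take an Auerbach basis of this span and complete it with zeros to a family $(w_l)_{1\leq l\leq2^n}$ in $B^*$. Every $u\in K_0$ then has coefficients $c_l(u)$ such that
\begin{equation}\label{e:auer}
\Big\|u-\sum_{l=1}^{2^n}c_l(u)w_l\Big\|\leq M\quad\text{and}\quad|c_l(u)|\leq\norm{u}+M.
\end{equation}
Now let $K_0$ increase to $K$ along an ultrafilter. The $w_l$ converge weak$^*$ and, for each $u\in K$, the $c_l(u)$ converge. As the norm is weak$^*$ lower semicontinuous, the limits satisfy \eqref{e:auer} for every $u\in K$.
\end{proof}

We now show that such sets look like balls on suitable inputs. No convexity is required.

\begin{lemma}\label{l:round}
Let $V\subset\EC^*$ be a finite-dimensional subspace, let $K_1,\ldots,K_s$ be nonempty subsets of $V+MB^*$, let $m\geq1$, and let $\eta>0$. There exist $\rho_1,\ldots,\rho_s\geq0$ and a linear map $T\colon\ell^q_m\to\EC$ such that
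\begin{equation}\label{e:T}
(\forall a)\quad\tfrac12\norm{a}_q\leq\norm{Ta}\leq\norm{a}_q,\qquad T^*(V)=\{0\},
\end{equation}
and, for every $j$, the Hausdorff distance in $\ell^r_m$ between $T^*(K_j)$ and $\rho_jB^r_m$ is at most $\eta$.
\end{lemma}

\begin{proof}
The Maurey--Pisier theorem \cite{MP} states that an infinite-dimensional Banach space of type index $q$ contains $(1+\epsilon)$-isomorphic copies of $\ell^q_L$ for all $L$ and all $\epsilon>0$. Embed $\ell^q_{L(1+\dim V)}$ in this way, and split the coordinates into $L$ groups of size $1+\dim V$. Each group supports a unit vector whose image is annihilated by $V$. These vectors span an isometric copy of $\ell^q_L$. Hence, for every $L$, there is a map $T_0\colon\ell^q_L\to\EC$ which satisfies \eqref{e:T}. The support functions of the sets $T_0^*(K_j)$ are $M$-Lipschitz.

Lemma~\ref{l:stab} therefore provides, for every integer $l\geq1$, a map $T_l\colon\ell^q_{m+1}\to\EC$ which satisfies \eqref{e:T} and for which the support function of each $T_l^*(K_j)$ is within $1/l$ of a constant on the unit sphere. These sets lie in $MB^r_{m+1}$. Along a subsequence, their closures thus converge in the Hausdorff metric to compact sets $A_j$. The support function of $A_j$ is constant on the unit sphere, so the convex hull of $A_j$ is a ball $\rho_jB^r_{m+1}$.

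Every boundary point of this ball is extreme, and therefore belongs to $A_j$. Hence deleting the last coordinate maps $A_j$ onto the whole of $\rho_jB^r_m$. It remains to take for $T$ the restriction of $T_l$ to the first $m$ coordinates, with $l$ large in the subsequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We may suppose that $n$ is large and, in case \ref{c:ii}, that $\alpha<1$. None of the requirements on $n$ below depends on $G$ or $\Lambda$. Let $(m,Q,v^\dag)$ be the test problem of Proposition~\ref{p:path}. Set $\varepsilon=n^{-2}$, $\tau=1/20$, and $M=2n4^n$, and choose $\eta>0$ such that
\begin{equation}\label{e:eta}
(2\max\Lambda+6n+4M+12)\,\eta\leq\varepsilon.
\end{equation}

\emph{Construction of $P$.} Let $t^*$ be the infimum of the reals $t$ for which $\{G\leq t\}$ is rich. Then $\inf G\leq t^*\leq+\infty$.
\begin{itemize}
\item If $t^*<+\infty$, take points $x_k$ and $u_\sigma$ as in \eqref{e:rich} for the set $\{G\leq t^*+\eta\}$. Let $U$ be the set of the $u_\sigma$, and set $\bar t=t^*-\eta$.
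\item If $t^*=+\infty$, take $\bar u\in\dom G$. Set $x_1=\cdots=x_n=0$, $U=\{\bar u\}$, and $\bar t=G(\bar u)+4/\min\Lambda$.
\end{itemize}
In both cases the set
\begin{equation}
K=\Big\{u\in\EC^*\;\Big|\;G(u)\leq\bar t\;\text{ and }\;\max_{k\leq n}|\pair{x_k}{u}|\leq n\Big\}
\end{equation}
is not rich. By Lemma~\ref{l:rich}, $K\subset V+MB^*$ for a finite-dimensional subspace $V$, which we enlarge so that it contains $U$. The functions $G$ and $\pair{x_k}{\cdot}$ are bounded on $K$. We can thus partition $K$ into finitely many nonempty sets $K_1,\ldots,K_s$, on each of which they all oscillate by at most $\eta$; we take $s=0$ if $K$ is empty. Let $T$ and $(\rho_j)$ be given by Lemma~\ref{l:round}.

Let $X$ equal $Ta$ with probability $Q(a)$ for each atom $a$, equal $\tau x_k$ with probability $1/(2n)$ for each $k$, and equal $0$ otherwise. If $t^*<+\infty$, these points are distinct, because the $u_\sigma$ satisfy \eqref{e:rich} and vanish on the range of $T$. By \eqref{e:T} and the Hahn--Banach theorem, there is $u^\dag\in B^*$ such that $T^*u^\dag=v^\dag$. We have
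\begin{equation}\label{e:fdag}
|f^\dag(Ta)|\leq1/2,\qquad|f^\dag(\tau x_k)|\leq1/n,\qquad\norm{f^\dag}_{L^2}^2\leq n^{-1/r}+n^{-2}.
\end{equation}
In particular, $P\in\mathcal P$ in case \ref{c:i}.

\emph{The event.} The observations made at the points $Ta$ form a sample of the test problem. For an atom $x$ of $P_\XC$, let $\Sigma(x)$ be the sum of the outputs observed at $x$. With probability tending to $1$, uniformly in $G$ and $\Lambda$,
\begin{equation}\label{e:good}
\inf\Delta(\Pi)\geq4\beta_n,\qquad\widehat F_n(0)\leq3,\qquad\sum_x\frac{\Sigma(x)^2}{n^2P_\XC(x)}\leq\log n,
\end{equation}
and, if $t^*<+\infty$,
\begin{equation}\label{e:good2}
\frac1n\sum_{k=1}^n|\Sigma(\tau x_k)|\geq\tau.
\end{equation}
The first inequality is Proposition~\ref{p:path}. The second follows from $Y_i^2\leq2\xi_i^2+1/2$. The third follows from Markov's inequality, since there are at most $3n+1$ atoms and $\EE\,\Sigma(x)^2\leq2nP_\XC(x)+n^2P_\XC(x)^2$. Finally, the proportion of the points $\tau x_k$ observed exactly once tends to $e^{-1/2}/2$ in probability, by the Efron--Stein inequality. As $\EE|\xi|\geq1/3$ and $e^{-1/2}/6>\tau$, \eqref{e:good2} follows from \eqref{e:fdag} and the law of large numbers.

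On this event, let $\lambda\in\Lambda$ and $u\in\Argmin^\varepsilon(\widehat F_n+\lambda G)$. There are three possibilities.

\emph{Case 1: $G(u)>\bar t$.} If $t^*=+\infty$, then $f_{\bar u}$ vanishes at all the inputs. Hence $\lambda(G(u)-G(\bar u))\leq\widehat F_n(0)+\varepsilon\leq4$, which is impossible. So $t^*<+\infty$. Choose $\sigma$ such that $\sigma_k\Sigma(\tau x_k)\geq0$ for every $k$. The function $f_{u_\sigma}$ equals $\tau\sigma_k$ at $\tau x_k$ and vanishes at the other inputs. By \eqref{e:good2}, $\widehat F_n(u_\sigma)\leq\widehat F_n(0)-\tau^2$. Since $G(u_\sigma)\leq G(u)+2\eta$, \eqref{e:eta} gives $\widehat F_n(u)\leq\widehat F_n(u_\sigma)+2\varepsilon$. Therefore, by \eqref{e:good},
\begin{equation}
\tau^2-2\varepsilon\leq\widehat F_n(0)-\widehat F_n(u)\leq\frac2n\sum_x\Sigma(x)f_u(x)\leq2\sqrt{\log n}\,\norm{f_u}_{L^2}.
\end{equation}
Both $\norm{f^\dag}_{L^2}$ and $\beta_n$ are polynomially small, so $\norm{f_u-f^\dag}_{L^2}^2\geq\beta_n$.

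\emph{Case 2: $G(u)\leq\bar t$ and $u\notin K$.} Then $|f_u(\tau x_k)|>\tau n$ for some $k$, and the excess risk is at least $(\tau n-1)^2/(2n)\geq\beta_n$.

\emph{Case 3: $u\in K_j$ for some $j$.} The function $\widehat F_n-J\circ T^*$ collects the terms of the inputs $\tau x_k$ and $0$. Its oscillation on $K_j$ is at most $(2n+2\sqrt3)\eta\leq6n\eta$. Hence
\begin{equation}
J(T^*u)\leq\inf J\big(T^*(K_j)\big)+\varepsilon+(\max\Lambda+6n)\eta.
\end{equation}
Take $\tilde v\in\rho_jB^r_m$ such that $\norm{\tilde v-T^*u}_r\leq\eta$, and let $v\in\Pi$ minimize $J$ over $\rho_jB^r_m$. The ball $(M+1)B^r_m$ contains $T^*(K_j)$ and $\rho_jB^r_m$, and $J$ is $(2M+6)$-Lipschitz on it. The Hausdorff bound and \eqref{e:eta} therefore yield $J(\tilde v)\leq J(v)+2\varepsilon$. Since $v$ minimizes the quadratic function $J$ over a convex set which contains $\tilde v$,
\begin{equation}
\frac1n\sum_aN(a)\pair{a}{\tilde v-v}^2\leq J(\tilde v)-J(v)\leq2\varepsilon.
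\end{equation}
Thus $|\pair{a}{T^*u-v}|\leq\eta+\sqrt{2/n}\leq2/\sqrt n$ whenever $N(a)>0$. We conclude that
\begin{equation}
\norm{f_u-f^\dag}_{L^2}\geq\sqrt{\Delta(T^*u)}\geq\sqrt{\Delta(v)}-\frac2{\sqrt n}\geq2\sqrt{\beta_n}-\frac2{\sqrt n}\geq\sqrt{\beta_n},
\end{equation}
because $n\beta_n\to+\infty$.
\end{proof}

\section{Algorithm}\label{sec:algo}

Here we prove Theorems~\ref{t:algo} and \ref{t:rates}. The matrix $\mathsf K$ in Algorithm~\ref{algo} comes from a signed version of the generalized histogram intersection kernel \cite{BTB}. It is the Gram matrix of the nonlinear feature map
\begin{equation}
\Psi\colon\ell^q\to\mathcal H=\ell^2\big(L^2(\RR_+)\big)\colon x=(\chi_k)_{k\in\NN}\mapsto\big(\sign(\chi_k)1_{[0,|\chi_k|^q]}\big)_{k\in\NN},
\end{equation}
which satisfies $\norm{\Psi(x)}_{\mathcal H}^2=\norm{x}_q^q$. Its usefulness here rests on the following uniform approximation property.

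\begin{lemma}\label{l:kernel}
Let $r>2$, let $\epsilon>0$, and let $u\in\ell^r$ satisfy $\norm{u}_r\leq1$. There exists $w\in\mathcal H$ such that
\begin{equation}
\norm{w}_{\mathcal H}^2\leq\frac{r}{r-2}\,\epsilon^{2-r}
\quad\text{and}\quad
\sup_{\norm{x}_q\leq1}|\pair{\Psi(x)}{w}-f_u(x)|\leq\epsilon.
\end{equation}
\end{lemma}

\begin{proof}
Write $u=(\mu_k)_{k\in\NN}$. Set $w_k(t)=q^{-1}\mu_kt^{-1/r}$ if $0<t\leq(|\mu_k|/\epsilon)^r$, and $w_k(t)=0$ otherwise. Then $\int w_k^2=q^{-2}(1-2/r)^{-1}\epsilon^{2-r}|\mu_k|^r$, which gives the first bound. Moreover,
\begin{equation}
\pair{\Psi(x)}{w}=\sum_{k\in\NN}\mu_k\sign(\chi_k)\min\big\{|\chi_k|,(|\mu_k|/\epsilon)^{r-1}\big\}.
\end{equation}
The $k$th term differs from $\mu_k\chi_k$ only if $|\mu_k|<\epsilon|\chi_k|^{q-1}$. In that case the difference is at most $|\mu_k\chi_k|\leq\epsilon|\chi_k|^q$. Summing over $k$ gives the second bound.
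\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:algo}]
Identify a function with the vector of its values at $X_1,\ldots,X_n$, and let $\norm{\cdot}_n$ be the Euclidean norm divided by $\sqrt n$. Set $\kappa=r/(r-2)$ and $A^2=\kappa\epsilon^{2-r}$. Since $n=\epsilon^{-r-2}$, we have $A^2/n=\kappa\epsilon^4$.

We first bound the error of the filter $H=\mathsf K(\mathsf K+\epsilon^{-2}\mathrm{Id})^{-1}$. Let $g=\pair{\Psi(\cdot)}{w}$ approximate $f^\dag$ as in Lemma~\ref{l:kernel}. Its vector of values has the form $\mathsf K^{1/2}h$ with $\norm{h}_2\leq A$, and $\norm{(\mathrm{Id}-H)\mathsf K^{1/2}}\leq1/\epsilon$. Hence
\begin{equation}
\norm{(\mathrm{Id}-H)f^\dag}_n\leq\norm{f^\dag-g}_n+\frac{A}{\epsilon\sqrt n}\leq2\sqrt\kappa\,\epsilon.
\end{equation}
Also, $\operatorname{tr}H^2\leq\epsilon^2\operatorname{tr}\mathsf K\leq n\epsilon^2$. Conditioning on the inputs, we get
\begin{equation}\label{e:filter}
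\EE\norm{\widetilde Y-f^\dag}_n^2\leq5\kappa\epsilon^2.
\end{equation}

Next, $v_m$ maximizes $\pair{z_m}{\cdot}$ over $B^*$, and so every $u_m$ lies in $B^*$. Let $d_m$ be the excess of $\norm{f_{u_m}-\widetilde Y}_n^2$ over its minimum on $B^*$, and set $\gamma_m=2/(m+2)$. Expanding the square and using convexity gives $d_{m+1}\leq(1-\gamma_m)d_m+4\gamma_m^2$. By induction, $d_m\leq16/(m+2)$ for $m\geq1$. For $m\geq16\epsilon^{-2}$, comparison with $u^\dag$ thus yields
\begin{equation}\label{e:in}
\norm{f_{u_m}-f^\dag}_n\leq2\norm{\widetilde Y-f^\dag}_n+\epsilon.
\end{equation}

It remains to pass to $L^2$. Let $Z$ be the supremum of $\norm{g}_{L^2}^2-\norm{g}_n^2$ over the functions $g=\pair{\Psi(\cdot)}{w}$ such that $\norm{w}_{\mathcal H}\leq A$ and $|g|\leq2$ on $\XC$. Symmetrization and contraction give $\EE Z\leq8A/\sqrt n=8\sqrt\kappa\,\epsilon^2$. By Lemma~\ref{l:kernel},
\begin{equation}
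(\forall u\in B^*)\quad\norm{f_u}_{L^2}\leq\norm{f_u}_n+\sqrt Z+2\epsilon.
\end{equation}
We apply this to $u=(u_m-u^\dag)/2$ and conclude with \eqref{e:filter} and \eqref{e:in}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rates}]
We begin with the standard lower bound on $\mathfrak M_n$. Set $d=\lceil n^{r/(r+2)}\rceil$ and $\epsilon=d^{-1/r}/2$. By the Maurey--Pisier theorem, there is a linear map $T\colon\ell^q_d\to\EC$ with $\norm{a}_q/2\leq\norm{Ta}\leq\norm{a}_q$. For $\sigma\in\{-1,1\}^d$, let $X$ be uniform on the points $Te_k$, and let $Y\in\{-1,1\}$ have conditional mean $\epsilon\sigma_k$ at $Te_k$. By the Hahn--Banach theorem, these laws are in $\mathcal P$. If two sign vectors differ in one coordinate, the relative entropy between the corresponding laws of the sample is at most $4n\epsilon^2/(d(1-\epsilon^2))\leq4/3$. Assouad's lemma \cite[Theorem~2.12]{Tsy} then gives, for an absolute constant $c_0>0$,
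\begin{equation}\label{e:assouad}
\mathfrak R_n\geq\mathfrak M_n\geq c_0\,n^{-2/(r+2)}.
\end{equation}

\ref{t:ri}: The lower bound of order $n^{-1/r}$ is Theorem~\ref{t:main}\ref{c:i} if $r>2$, and \eqref{e:assouad} if $r=2$. For the upper bound, let $G$ be the indicator function of $B^*$, and select $\widehat u$ measurably in a countable weak$^*$ dense subset of $B^*$. If $\EC$ has type $s$, symmetrization and contraction give
\begin{equation}
\EE\norm{f_{\widehat u}-f^\dag}_{L^2}^2\leq\frac1{n^2}+\frac8n\,\EE\Big\|\sum_{i=1}^n\sigma_iX_i\Big\|=O(n^{1/s-1}),
\end{equation}
uniformly on $\mathcal P$. We can take any $s<q$, and $s=q$ if $\EC$ has type $q$.

\ref{t:rii}: The lower bound is \eqref{e:assouad}. If $\EC$ has type $2$, the matching upper bound follows from \ref{t:ri}. If $\EC=\ell^q$ with $q<2$, it is Theorem~\ref{t:algo}.

In general, let $p>r$, and let $s<q$ have conjugate exponent $s^*<p$. Suppose that $x_1,\ldots,x_d\in B$ are $\epsilon$-shattered by $\mathcal F=\{f_u\mid u\in B^*\}$. This means that, for some levels $t_i$ and all signs $\sigma_i$, some $f\in\mathcal F$ satisfies $\sigma_i(f(x_i)-t_i)\geq\epsilon$ for every $i$. Summing over $i$ and averaging over the signs, as in \cite{Gur}, gives $\epsilon d=O(d^{1/s})$. Thus the largest such $d$ is $d(\epsilon)=O(\epsilon^{-s^*})$.

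By \cite[Theorem~1]{MV}, the $\epsilon$-entropy in $L^2(\mu)$ of a class bounded by $1$ is at most $C\,d(c\epsilon)\log(2/\epsilon)$ for every probability measure $\mu$, with absolute constants $C$ and $c$. For $\mathcal F$ it is therefore $O(\epsilon^{-p})$, uniformly in $\mu$. By \cite[Theorem~2]{RST}, a bounded class whose empirical entropy is uniformly $O(\epsilon^{-p})$ has minimax risk $O(n^{-2/(p+2)})$ over the well-specified laws with bounded outputs. Letting $p\downarrow r$ completes the proof.
\end{proof}

\appendix
\section{An auxiliary result}\label{app}

The following stabilization principle is due to Odell, Rosenthal, and Schlumprecht \cite{ORS} and to Matou\v sek and R\"odl \cite{MR}. We include a proof for $q<2$, which uses random embeddings in the manner of Amir and Milman \cite{AM}.

\begin{lemma}\label{l:stab}
Let $1\leq q<2$, let $m$ and $s$ be positive integers, and let $\eta>0$. There is an integer $L$ such that, for all $1$-Lipschitz functions $h_1,\ldots,h_s$ on $\ell^q_L$, there exist a linear isometry $T\colon\ell^q_m\to\ell^q_L$ and reals $\rho_1,\ldots,\rho_s$ which satisfy $|h_j(Ta)-\rho_j|\leq\eta$ for every $j$ and every unit vector $a$.
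\end{lemma}

\begin{proof}
Set $\delta=\eta/4$ and let $\mathcal N$ be a finite $\delta$-net of the unit sphere of $\ell^q_m$. For finitely supported vectors $v$ and $v'$, let $d(v,v')$ be the least $\ell^q$ distance obtainable by rearranging their coordinates and changing signs. Write $a\otimes z=(a_iz_k)_{i,k}$. We claim that there is a finitely supported $z$ such that
\begin{equation}\label{e:z}
\norm{z}_q=1,\qquad\norm{z}_2^2\leq\frac{\delta^2}{8s|\mathcal N|},\qquad(\forall a\in\mathcal N)\quad d(a\otimes z,z)\leq\delta.
\end{equation}

Fix $\vartheta\in\left]0,1\right[$. Suppose that the moduli of the nonzero entries of $v$ are integer powers of $\vartheta$, and let $\mu_l(v)$ be the sum of $|v_k|^q$ over the entries of modulus $\vartheta^l$. Matching equal entries shows that two such vectors satisfy $d(v,v')^q\leq\sum_l|\mu_l(v)-\mu_l(v')|$.

Let $z^N$ have $\lfloor\vartheta^{-lq}/N\rfloor$ entries equal to $\vartheta^l$ for each $l$ with $N<l\leq2N$, and no other nonzero entry. Then $|\mu_l(z^N)-1/N|\leq\vartheta^{Nq}$ for these $l$. Hence $\norm{z^N}_q\to1$ and $\norm{z^N}_2^2\leq\vartheta^{N(2-q)}\to0$ as $N\to+\infty$. Given $a\in\mathcal N$, round each nonzero $|a_i|$ down to a power $\vartheta^{l_i}$, keeping its sign. The resulting vector $a'$ satisfies $\norm{a-a'}_q\leq1-\vartheta$, and
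\begin{equation}
\mu_l(a'\otimes z^N)=\sum_{a_i\neq0}|a_i'|^q\mu_{l-l_i}(z^N).
\end{equation}
The shifts $l_i$ do not depend on $N$. Therefore $\sum_l|\mu_l(a'\otimes z^N)-\mu_l(z^N)|\to1-\norm{a'}_q^q\leq1-\vartheta^q$. Thus $z=z^N/\norm{z^N}_q$ satisfies \eqref{e:z} if $\vartheta$ is close to $1$ and $N$ is large.

Now set $\Gamma v=\sum_k\sigma_kv_ke_{\pi_k}\in\ell^q_L$, where the $\sigma_k$ are uniform signs, the $\pi_k$ are uniform on $\{1,\ldots,L\}$, and all are independent. The law of $\Gamma v$ does not change when the coordinates of $v$ are rearranged or change sign. On the vectors carried by a fixed finite set, $\Gamma$ is an isometry unless two of the corresponding $\pi_k$ coincide. The probability of such a coincidence tends to $0$ as $L\to+\infty$, and we always have $\norm{\Gamma v}_q\leq\norm{v}_1$.

Set $Ta=\Gamma(a\otimes z)$ and $\rho_j=\EE h_j(\Gamma z)$. By \eqref{e:z}, we can choose $L$, independently of the $h_j$, so that $T$ is an isometry with probability at least $1/2$ and $|\EE h_j(Ta)-\rho_j|\leq2\delta$ for every $j$ and every $a\in\mathcal N$. The Efron--Stein inequality gives
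\begin{equation}
\operatorname{Var}h_j(Ta)\leq2\norm{a\otimes z}_2^2\leq2\norm{z}_2^2.
\end{equation}
By Chebyshev's inequality and \eqref{e:z}, with probability at least $3/4$, all the variables $h_j(Ta)$ with $a\in\mathcal N$ are within $\delta$ of their means. Some realization of $T$ has both properties. It satisfies $|h_j(Ta)-\rho_j|\leq4\delta$ on the whole unit sphere.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AM} D. Amir and V. D. Milman, Unconditional and symmetric sets in $n$-dimensional normed spaces, \emph{Israel J. Math.} 37 (1980), 3--20.

\bibitem{ADDST} J. Asilis, S. Devic, S. Dughmi, V. Sharan, and S.-H. Teng, Regularization and optimal multiclass learning, \emph{Proc. Conf. Learning Theory}, 2024.

\bibitem{BM} L. Birg\'e and P. Massart, Rates of convergence for minimum contrast estimators, \emph{Probab. Theory Related Fields} 97 (1993), 113--150.

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

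\bibitem{BTB} S. Boughorbel, J.-P. Tarel, and N. Boujemaa, Generalized histogram intersection kernel for image recognition, \emph{Proc. IEEE Int. Conf. Image Processing}, 2005.

\bibitem{CM} M. Celentano and A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, \emph{Ann. Statist.} 50 (2022), 170--196.

\bibitem{Cha} S. Chatterjee, A new perspective on least squares under convex constraint, \emph{Ann. Statist.} 42 (2014), 2340--2381.

\bibitem{CSV1} P. L. Combettes, S. Salzo, and S. Villa, Consistent learning by composite proximal thresholding, \emph{Math. Program.} 167 (2018), 99--127; arXiv:1504.04636.

\bibitem{CSV2} P. L. Combettes, S. Salzo, and S. Villa, Regularized learning schemes in feature Banach spaces, \emph{Anal. Appl.} 16 (2018), 1--54; arXiv:1410.6847.

\bibitem{DS} A. Daniely and S. Shalev-Shwartz, Optimal learners for multiclass problems, \emph{Proc. Conf. Learning Theory}, 2014.

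\bibitem{Gur} L. Gurvits, A note on a scale-sensitive dimension of linear bounded functionals in Banach spaces, \emph{Theoret. Comput. Sci.} 261 (2001), 81--90.

\bibitem{Jag} M. Jaggi, Revisiting Frank--Wolfe: Projection-free sparse convex optimization, \emph{Proc. Int. Conf. Machine Learning}, 2013.

\bibitem{KPR} G. Kur, E. Putterman, and A. Rakhlin, On the variance, admissibility, and stability of empirical risk minimization, arXiv:2305.18508, 2023.

\bibitem{MR} J. Matou\v sek and V. R\"odl, On Ramsey sets in spheres, \emph{J. Combin. Theory Ser. A} 70 (1995), 30--44.

\bibitem{MP} B. Maurey and G. Pisier, S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach, \emph{Studia Math.} 58 (1976), 45--90.

\bibitem{MV} S. Mendelson and R. Vershynin, Entropy and the combinatorial dimension, \emph{Invent. Math.} 152 (2003), 37--55.

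\bibitem{ORS} E. Odell, H. P. Rosenthal, and T. Schlumprecht, On weakly null FDD's in Banach spaces, \emph{Israel J. Math.} 84 (1993), 333--351.

\bibitem{PN} A. Prasadan and M. Neykov, Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint, arXiv:2406.05911, 2024.

\bibitem{RST} A. Rakhlin, K. Sridharan, and A. B. Tsybakov, Empirical entropy, minimax regret and minimax risk, \emph{Bernoulli} 23 (2017), 789--824.

\bibitem{SST} N. Srebro, K. Sridharan, and A. Tewari, On the universality of online mirror descent, \emph{Adv. Neural Inf. Process. Syst.} 24, 2011.

\bibitem{TYR} B. Tan, A. Yang, and C. Rush, Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs, arXiv:2608.07432, 2026.

\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{VZ} T. Va\v skevi\v cius and N. Zhivotovskiy, Suboptimality of constrained least squares and improvements via non-linear predictors, \emph{Bernoulli} 29 (2023), 473--495.

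\bibitem{ZXZ} H. Zhang, Y. Xu, and J. Zhang, Reproducing kernel Banach spaces for machine learning, \emph{J. Mach. Learn. Res.} 10 (2009), 2741--2775.

\bibitem{ZWJ} Y. Zhang, M. J. Wainwright, and M. I. Jordan, Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators, \emph{Electron. J. Stat.} 11 (2017), 752--799.

\end{thebibliography}
\end{document}
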